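# MATCHING BOUNDS FOR THE TAILS OF GAUSSIAN AND EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

> The probability that a process exceeds prescribed levels can be bounded by cutting the index set into pieces, each of which contributes its largest individual tail probability times an exponential of its expected supremum. We prove that the best bound of this kind can be reversed, up to a constant factor and a constant in front of the expected suprema. This holds for every Gaussian process at all positive levels, and for every class of bounded functions of an i.i.d. sample when each level lies in the Cramér range of its function. No entropy condition is assumed. For Gaussian processes we deduce a majorizing measure theorem for tail probabilities, which becomes an explicit formula in the stationary case.

## 1. Introduction

Consider a centered Gaussian process $(X_t)_{t\in T}$ with variances $\sigma_t^2>0$, and levels $u_t>0$. Index sets are countable unless we say otherwise. Our subject is the number

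$$\tau=P(\exists t\in T,\ X_t\ge u_t).$$

The majorizing measure theorem [13] computes $E\sup X_t$ within a constant factor. This says little about $\tau$, which is very sensitive to the levels.

In [15], Talagrand bounded $\tau$ by cutting $T$ into small pieces and comparing each piece with one of its variables. He carried the method over to empirical processes, where it gave his bounds for Vapnik–Červonenkis classes. He also remarked that it produced the right order in every Gaussian example then understood, and that it appeared to be universal. We prove a precise form of this universality, for both kinds of processes.

Set $p_t=P(X_t\ge u_t)$ and $Y_t=u_tX_t/\sigma_t^2$. For $A\subset T$ and $a>0$, define

$$p(A)=\sup_{t\in A}p_t,\qquad H(A)=E\sup_{t\in A}Y_t,\qquad \Psi(a)=\inf_{\mathcal P}\sum_{A\in\mathcal P}p(A)e^{aH(A)},\tag{1.1}$$

where the infimum is over all partitions of $T$.

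**THEOREM 1.1.** *There is a universal constant $K$ such that, for every centered Gaussian process with positive variances and all positive levels,*

$$K^{-1}\min\big(1,\Psi(1/K)\big)\le\tau\le K\Psi(K).\tag{1.2}$$

**COMMENTS.**

1. The levels are the same on both sides, and the individual probabilities and the number of pieces enter to the first power. Only the constant in front of $H$ changes.

2. Suppose that, for the distance $\|Y_s-Y_t\|_2$, every ball is covered by $D$ balls of half its radius. A set $A$ has diameter at most $\sqrt{2\pi}H(A)$, so it can be cut into at most $K(D)e^{H(A)/K}$ sets of diameter at most 1. On these, $H\le K(D)$ by Dudley's entropy bound. Hence $\tau$ is within a factor $K(D)$ of $\min(1,\inf\sum p(A))$, the infimum being over partitions into sets of diameter at most 1.

3. In general the two sides of (1.2) are not of the same order. This is unavoidable for an estimate that sees distances only up to a constant factor: doubling the size of a smooth $k$-dimensional index set multiplies the far tail by $2^k$.

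Partitions and expected suprema can both be eliminated. Denote by $B(t,\varepsilon)$ the closed balls for the distance

$$\rho(s,t)=\|Y_s-Y_t\|_2+|\log(p_s/p_t)|.$$

With $\mu$ ranging over the probability measures on $T$, set

$$\mathcal M(a)=\inf_\mu\ \sup_{t\in T}\ \inf_{N\ge1}\ Np_t\exp\left(a\int_0^\infty\sqrt{\log^+\frac1{N\mu(B(t,\varepsilon))}}\,d\varepsilon\right).$$

**THEOREM 1.2.** *Under the hypotheses of Theorem 1.1, with $K$ universal,*

$$K^{-1}\min\big(1,\mathcal M(1/K)\big)\le\tau\le K\mathcal M(K).$$

The choice $N=1/\mu(\{t\})$ gives the union bound, and $N=1$ gives the usual majorizing measure integral.

For stationary processes the measure disappears too. We write $\Phi(u)$ for the upper tail of the standard normal law.

**COROLLARY 1.3.** *Consider a centered stationary Gaussian process $(X_t)_{t\in\mathbb R}$ with continuous paths and variance 1. Let $m(\varepsilon)$ be the Lebesgue measure of $\{t\in[0,1];\ \|X_t-X_0\|_2\le\varepsilon\}$, and set*

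$$J(N)=\int_0^\infty\sqrt{\log^+\frac1{Nm(\varepsilon)}}\,d\varepsilon,\qquad D(u)=\inf_{N\ge1}Ne^{uJ(N)}.$$

*Then, for all $u>0$, with $K$ universal,*

$$K^{-1}\min\big(1,D(u/K)\Phi(u)\big)\le P\Big(\sup_{0\le t\le1}X_t\ge u\Big)\le KD(Ku)\Phi(u).$$

When $m(\varepsilon)$ is of order $\varepsilon^{2/\alpha}$ near 0, both sides have Pickands' order $u^{2/\alpha}\Phi(u)$ for large $u$.

We next consider i.i.d. random variables $\xi_1,\dots,\xi_n$ and a countable class $\mathcal F$ of bounded measurable functions. Set

$$S_f=\sum_{i\le n}\big(f(\xi_i)-Ef\big),\qquad\Lambda_f(\lambda)=\log Ee^{\lambda(f-Ef)},\qquad\sigma_f^2=\operatorname{Var}f.$$

Given $\theta>0$, we say that a level $u_f$ is *in the Cramér range* if $u_f=n\Lambda_f'(\lambda_f)$ for a number $\lambda_f>0$ with

$$\lambda_f(\sup f-\inf f)\le\theta,\qquad\lambda_fu_f-n\Lambda_f(\lambda_f)\ge1.\tag{1.3}$$

If $0\le f\le1$, this holds with $\theta=1$ whenever $0<2\sigma_f\sqrt n\le u_f\le n\sigma_f^2/2$.

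**THEOREM 1.4.** *Assume that each $u_f$, $f\in\mathcal F$, is in the Cramér range. Define $\Psi$ by (1.1), with $p_f=P(S_f\ge u_f)$ and $Y_f=\lambda_fS_f$. Then*

$$K^{-1}\min\big(1,\Psi(1/K)\big)\le P(\exists f\in\mathcal F,\ S_f\ge u_f)\le K\Psi(K),$$

*where $K$ depends on $\theta$ only.*

**COMMENTS.**

1. We obtain a substitute for Slepian's lemma. Take two processes on the same index set, each covered by Theorem 1.1 or Theorem 1.4. If $\tilde p_t\le p_t$ for all $t$ and $\tilde H(A)\le H(A)/K^2$ for all $A$, then $\tilde\tau\le K^2\tau$.

2. The constant must depend on $\theta$. Take $\xi_i$ uniform on $[0,1]$ and $k\le n$. Cut $[0,1/n]$ into $m$ equal intervals, let $\mathcal F$ consist of the indicators of unions of $k$ of them, and let $u_f=k-1/2$. As $m\to\infty$, the probability in the theorem stays away from 0. But $p_f=O(m^{-k})$ and $H(\mathcal F)\le\log m+O(1)$, so $\Psi(a)\to0$ for $a<k$.

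For classes of functions, Theorem 1.3 of [15] loses one power of $M$ compared with the case of sets, and Section 8 of that paper leaves the effect of the variance only partly settled. The inequality behind our upper bounds addresses both points.

**COROLLARY 1.5.** *Consider a countable class $\mathcal F$ of functions with values in $[0,1]$, and $V,v\ge1$. Assume that one of the following holds for all $0<\varepsilon\le1$.*

(i) *For each finitely supported probability $Q$, $\mathcal F$ is covered by $(V/\varepsilon)^v$ balls of radius $\varepsilon$ in $L^2(Q)$.*

(ii) *$\mathcal F$ is covered by $(V/\varepsilon)^v$ brackets $[f_1,f_2]$ with $\|f_2-f_1\|_2\le\varepsilon$.*

*Set $\sigma=\sup\sigma_f$ and $\Lambda=\sup\Lambda_f$. There is $L$, depending on $V,v$ only, such that for $u>0$ and $0<\lambda\le4$,*

$$P\Big(\sup_fS_f\ge u\Big)\le L\,\frac{(1+\lambda\sqrt n)^v}{1+\sigma\lambda\sqrt n}\exp\big(-\lambda u+n\Lambda(\lambda)+L\lambda\log n\big).\tag{1.4}$$

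*Moreover, for all $n$ and all $M\ge1$,*

$$P\Big(\sup_f|S_f|\ge M\sqrt n\Big)\le LM^{v-1}e^{-2M^2}.\tag{1.5}$$

Let us situate these results. Precise geometric estimates of Gaussian tails are known under regularity conditions on the covariance [10, 11], under entropy conditions [12, 15, 19], and when one variable dominates [14]. For empirical processes, Marchina [7] obtains the Cramér rate function up to a corrective term.

The closest earlier result is due to Mourtada [9]; see also [4]. For a Gaussian process he determines the *logarithm* of the Wills functional $E\sup\exp(Y_t-EY_t^2/2)$ within a constant factor, through covering numbers and local expected suprema at a critical radius. When all the $p_t$ equal $p$, this corresponds to finding $\log(\tau/p)$ within a constant factor, which does not identify a power of $u$. We also use a critical radius, but it varies from point to point, and no constant may be lost in front of the entropy.

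Section 2 contains the tools. Section 3 estimates the contribution of one piece from above and from below. The main step is in Section 4, where we construct a partition whose cost is carried by nearly disjoint events, and prove Theorems 1.1 and 1.4. Theorem 1.2 and Corollary 1.3 are proved in Section 5, and Corollary 1.5 in Section 6.

The letters $K$ and $c$ stand for positive constants whose values may change. In Sections 2 to 4 they may depend on $\theta$.

## 2. Moment generating functions

Consider independent random variables $\xi_1,\dots,\xi_n$, which need not have the same law. A *sum* is a variable $\sum_iz_i(\xi_i)$ with bounded terms, and its *oscillation* is $\max_i(\sup z_i-\inf z_i)$.

We fix a finite set $T$ and sums $Y_t$, $t\in T$, with centered terms and oscillation at most $\theta$. We set

$$\ell_t=Y_t-\log Ee^{Y_t},\qquad dP_t=e^{\ell_t}dP,\qquad x_t=E_t\ell_t,\qquad d(s,t)=\|Y_s-Y_t\|_2,$$

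where $E_t$ is expectation under $P_t$. The events of interest are

$$\Omega_t=\{\ell_t\ge x_t\}=\{Y_t\ge E_tY_t\},\qquad\Omega_A=\bigcup_{t\in A}\Omega_t.$$

We write $p_t=P(\Omega_t)$ and $\pi(A)=P(\Omega_A)$, and keep the notation (1.1). In the situation of Theorem 1.4 we have $\Omega_f=\{S_f\ge u_f\}$ and $x_f\ge1$.

When $\{1,\dots,n\}$ is split into two parts, primes and double primes denote the same objects built from the two partial sums. Thus $\ell_t=\ell_t'+\ell_t''$, $x_t=x_t'+x_t''$ and

$$\max\big(H'(A),H''(A)\big)\le H(A)\le H'(A)+H''(A).$$

**LEMMA 2.1.** *Both $x_t$ and $E_tY_t$ lie between $c\|Y_t\|_2^2$ and $K\|Y_t\|_2^2$. Moreover, with $d=d(s,t)$,*

$$Ee^{(\ell_s+\ell_t)/2}\le e^{-cd^2},\qquad Ee^{4\ell_s-3\ell_t}\le e^{Kd^2},\qquad E_t(\ell_s-\ell_t)\ge-Kd^2,\tag{2.1}$$

$$|x_s-x_t|\le Kd\max(\|Y_s\|_2,\|Y_t\|_2).\tag{2.2}$$

**PROOF.** Tilting $P$ by a sum of oscillation at most $7\theta$ gives a product measure whose factors have densities between $e^{-7\theta}$ and $e^{7\theta}$. This changes the variance of any sum by at most a constant factor.

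In particular, $\psi(a)=\log Ee^{aY_t}$ has a second derivative of order $\|Y_t\|_2^2$ on $[0,2]$. Since $E_tY_t=\int_0^1\psi''(a)\,da$ and $x_t=\int_0^1a\psi''(a)\,da$, the first assertion follows.

Likewise, $\varphi(a)=\log E\exp(\ell_t+a(\ell_s-\ell_t))$ has a second derivative of order $d^2$ on $[0,4]$, and it vanishes at 0 and 1. This bounds $\varphi(1/2)$, $\varphi(4)$ and $\varphi'(0)$ as in (2.1).

Finally, along the segment $Z=Y_t+a(Y_s-Y_t)$, the derivative of $x$ with respect to $a$ is the covariance of $Z$ and $Y_s-Y_t$ under the tilt by $Z$. The Cauchy–Schwarz inequality gives (2.2). □

The next estimate is classical (compare [16]).

**LEMMA 2.2.** *If $x_t\ge K$ and $|w|\le cx_t$, then*

$$P(\ell_t\ge x_t+w)\ge cx_t^{-1/2}\exp(-x_t-w-Kw^2/x_t).$$

*For $w=0$ this holds as soon as $x_t\ge1$.*

**PROOF.** With $\psi$ as above, choose $a\in[1/2,3/2]$ such that $\psi'(a)=\psi'(1)+w$. Then $|a-1|\le K|w|/x_t$, so

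$$I:=a\psi'(a)-\psi(a)=x_t+\int_1^ab\,\psi''(b)\,db\le x_t+w+Kw^2/x_t.$$

Let $Q$ be the tilt of $P$ by $aY_t$, and let $Z=Y_t-\psi'(a)$. The probability to be estimated equals $e^{-I}E_Q(e^{-Z}1_{\{Z\ge0\}})$.

Under $Q$, $Z$ is a centered sum with variance of order $x_t$. The Berry–Esseen theorem gives $Q(0\le Z\le b)\ge(cb-K)/\sqrt{x_t}$ for $b\le\sqrt{x_t}$. We take for $b$ a large constant.

If $w=0$ and $1\le x_t\le K$, then $E_QZ^2\ge c$ and $E_QZ^4\le K$. Hence $E_QZ^+\ge c$ and $Q(Z\ge0)\ge c$. By Chebyshev's inequality, $Q(0\le Z\le K)\ge c$. □

The Gaussian form of the following lemma is due to McMullen [8] and Vitale [18]. Augeri [1] proved a version for random signs.

**LEMMA 2.3.** *For $A\subset T$, we have $\log E\max_{t\in A}e^{\ell_t}\le e^\theta H(A)$.*

**PROOF.** We show that, for arbitrary numbers $b_t$,

$$\log E\max_te^{\ell_t+b_t}\le E\max_t(e^\theta Y_t+b_t).\tag{2.3}$$

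Suppose first that $n=1$. Let $b$ be the left-hand side, and set $g=\max_te^{\ell_t+b_t-b}$. Then $Eg=1$. Also $g\le e^\theta$, because $b_t\le b$ and $\ell_t\le\theta$. The functions $w_t=\log g+b-b_t-\ell_t$ are nonnegative, and Jensen's inequality gives

$$e^{b_t-b}=E(ge^{-w_t})\ge\exp(-E(gw_t))\ge\exp(-e^\theta Ew_t).$$

Thus $b\le b_t+e^\theta Ew_t$. Now

$$Y_t=\log g-E\log g-w_t+Ew_t,$$

and at each sample point one of the $w_t$ vanishes. Therefore

$$\max_t(e^\theta Y_t+b_t)\ge b+e^\theta(\log g-E\log g).$$

Taking expectations proves (2.3) for $n=1$.

For the induction, let double primes refer to the last variable, and set $F=\max_t(\ell_t'+e^\theta Y_t''+b_t)$. By the case $n=1$, the left-hand side of (2.3) is at most $\log E'\exp(E''F)$. By convexity of $F\mapsto\log E'e^F$, this is at most $E''\log E'e^F$. The induction hypothesis finishes the proof. □

**LEMMA 2.4.** *Consider finitely many centered sums $Z_s$ of oscillation at most $2\theta$, with $\|Z_s\|_2\le r$, where $r\ge1$. Assume that $h=E\max Z_s\ge Kr$. If $Q$ is $P$ or one of the $P_t$, then*

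$$Q\Big(\max_s(Z_s-E_QZ_s)\ge ch\Big)\ge3/4.$$

**PROOF.** Set $\kappa=e^\theta$. The $i$th marginals satisfy $Q_i=\kappa^{-1}P_i+(1-\kappa^{-1})R_i$ for some probability $R_i$. For a vector-valued function $z$ of $\xi_i$,

$$z-P_iz=\kappa^{-1}\big[\kappa(z-Q_iz)\big]+(1-\kappa^{-1})\big[\kappa(R_iz-Q_iz)\big].$$

So $\int\phi(z-P_iz)\,dP_i\le\int\phi(\kappa(z-Q_iz))\,dQ_i$ for every convex $\phi$. Applying this to one coordinate at a time, we see that $W=\max(Z_s-E_QZ_s)$ satisfies $E_QW\ge h/\kappa$.

By Corollary 1.1 of Klein and Rio [5], a maximum $W$ of sums of independent centered terms bounded by $b$ has variance at most $2bEW$ plus the largest variance of these sums. Hence $\operatorname{Var}_QW\le Kr^2+KE_QW$, and Chebyshev's inequality applies. □

## 3. The basic inequality and its converse

The following result plays the part of Theorems 2.3 and 7.2 of [15]. It has no term involving the diameter, and it retains the factor that Markov's inequality loses. Localization and tilting are used in a related way in [3].

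**THEOREM 3.1.** *Consider $A\subset T$ and set $\beta=\min_{t\in A}\|Y_t\|_2$. For every real $x$,*

$$P\Big(\max_{t\in A}\ell_t\ge x\Big)\le\frac K{1+\beta}\exp\big(-x+KH(A)\big).$$

**PROOF.** Write $H=H(A)$. If $\beta^2\le3\theta^2$, Lemma 2.3 and Markov's inequality suffice. So we assume $\beta^2>3\theta^2$.

*Step 1.* Suppose that $N$ points of $A$ have mutual distances greater than $R$. Nonnegative numbers satisfy $\max L_i\ge\sum L_i-\sum_{i<j}\sqrt{L_iL_j}$. We apply this to the densities $e^{\ell_t}$ of $\min(N,\lceil e^{cR^2}\rceil)$ of the points. By (2.1) and Lemma 2.3,

$$\tfrac12\min(N,e^{cR^2})\le E\max_{t\in A}e^{\ell_t}\le\exp(e^\theta H).$$

Choose $R$ so that $cR^2=e^\theta H+1$. Then $N\le2\exp(e^\theta H)$. Thus $A$ is covered by that many balls of radius $R$ centered in $A$, and $R^2\le K(1+H)$. It suffices to treat the part $A_0$ of $A$ in one such ball. Let $t$ be its center.

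*Step 2.* Set $W=\max_{s\in A_0}(\ell_s-\ell_t)\ge0$. Then

$$P\Big(\max_{s\in A_0}\ell_s\ge x\Big)=E_t\big(e^{-\ell_t}1_{\{\ell_t+W\ge x\}}\big)\le e^{-x}E_t\big(e^{2W}e^{-|\ell_t-x|}\big).$$

Split the indices into two parts, each carrying at least a third of the variance of $Y_t$. Since $W\le W'+W''$, we have $e^{2W}\le e^{4W'}+e^{4W''}$.

Under $P_t$, the Berry–Esseen theorem shows that $\ell_t''$ falls in any given interval of length 1 with probability at most $K/\beta$. By independence,

$$E_t\big(e^{4W'}e^{-|\ell_t-x|}\big)\le\frac K\beta E_te^{4W'}=\frac K\beta E\max_{s\in A_0}e^{4\ell_s'-3\ell_t'}.$$

The sums $4Y_s'-3Y_t'$ have oscillation at most $7\theta$ and expected maximum at most $4H$. By Lemma 2.3 for these sums and by (2.1), the last expectation is at most $\exp(KR^2+KH)$. The term with $W''$ is handled in the same way. □

*For the rest of Sections 3 and 4 we assume that $x_t\ge1$ for all $t$.* Let $T_k=\{t;\ k\le x_t<k+1\}$. For $t\in T_k$, set

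$$q_t=k^{-1/2}e^{-k},\qquad U(t,r)=\{s\in T_k;\ d(s,t)\le r\}.$$

Thus a ball $U(t,r)$ stays inside the class $T_k$ of its center. Theorem 3.1, with $x=\min_Ax_t$, and Lemmas 2.1 and 2.2 give

$$cq_t\le p_t\le Kq_t,\qquad\pi(A)\le Kp(A)e^{KH(A)}.\tag{3.1}$$

We next show that distant pieces rarely exceed their levels together.

**LEMMA 3.2.** *There is $0<\gamma\le1$, depending on $\theta$ only, with the following property. If $d=d(s,t)$, $A\subset U(s,d/4)$ and $B\subset U(t,d/4)$, then*

$$P(\Omega_A\cap\Omega_B)\le K\sqrt{q_sq_t}\,\exp\big(-\gamma d^2+KH(A)+KH(B)\big).$$

**PROOF.** Say $s\in T_k$ and $t\in T_m$. For $a\in A$ and $b\in B$, consider $Y_{ab}=(Y_a+Y_b)/2$ and $\ell_{ab}=Y_{ab}-\log Ee^{Y_{ab}}$. The expected maximum of the $Y_{ab}$ is $(H(A)+H(B))/2$.

Since $d(a,b)\ge d/2$, (2.1) gives $\ell_{ab}\ge(\ell_a+\ell_b)/2+cd^2$. On $\Omega_A\cap\Omega_B$ we therefore have

$$\max\ell_{ab}\ge(k+m)/2+cd^2.$$

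Also $\|Y_{ab}\|_2\ge\max(\|Y_a\|_2,\|Y_b\|_2)-d$, so that

$$(1+\|Y_{ab}\|_2)(1+d)\ge c(km)^{1/4}.$$

Apply Theorem 3.1, and absorb the factor $1+d$ in the exponential. □

The converse of the basic inequality says that an expected supremum which is large compared with the squared radius must show up in the tail.

**PROPOSITION 3.3.** *If $r\ge1$ and $\pi(U(t,r))\le\min(1/2,\,q_te^{r^2})$, then $H(U(t,r))\le Kr^2$.*

**PROOF.** Let $t\in T_k$, $A=U(t,r)$ and $H=H(A)$. For $s\in A$, both $E_sY_s$ and $\|Y_s\|_2^2$ are at most $Kk$. If $H/k$ were large, Lemma 2.4 with $Q=P$ would give $\pi(A)\ge3/4$. Thus $H\le Kk$, and we may assume that $r^2\le\eta k$ for a small constant $\eta$. In particular, $k\ge1/\eta$.

We will choose a large constant $K_1$ first, and then $\eta$ and $K_2$ in terms of $K_1$. Set $h=K_1r^2$, and assume for contradiction that $H\ge K_2r^2$.

*Step 1.* Split the indices into two parts, each carrying at least a third of the variance of $Y_t$. Name them so that $H'(A)\ge H/2$. For small $\eta$, Lemma 2.1 gives, for all $s\in A$,

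$$ck\le x_s''\le Kk,\qquad|x_s'-x_t'|\le Kr\sqrt k.\tag{3.2}$$

Apply Lemma 2.4 to $Z_s=Y_s'-Y_t'$ and $Q=P_t$, together with the last inequality of (2.1). For large $K_2$ we get

$$P_t\Big(\max_{s\in A}(\ell_s'-\ell_t')\ge h\Big)\ge3/4.$$

Chebyshev's inequality gives $P_t(|\ell_t'-x_t'|\le K\sqrt k)\ge3/4$. The intersection $G$ of these two events depends only on the first group of variables, and $P_t(G)\ge1/2$.

*Step 2.* Fix the first group of variables in $G$, and choose $s\in A$ with $\ell_s'\ge\ell_t'+h$. Then $\Omega_s$ occurs as soon as $\ell_s''\ge x_s''+w$, where

$$w=x_s'-\ell_t'-h.$$

If $\eta\le K_1^{-2}$, then $h\le r\sqrt k$. So (3.2) gives $|w|\le Kr\sqrt k$, with $K$ independent of $K_1$. For small $\eta$, Lemma 2.2 applies to $\ell_s''$. The conditional probability of $\Omega_A$ is therefore at least

$$ck^{-1/2}\exp(-x_s+\ell_t'+h-Kr^2).$$

We integrate over $G$ and use $E(1_Ge^{\ell_t'})=P_t(G)$. This yields

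$$\pi(A)\ge cq_t\exp\big((K_1-K)r^2\big),$$

which contradicts the hypothesis when $K_1$ is large. □

## 4. Construction of the partition

**THEOREM 4.1.** *In the setting of Section 2, assume that $x_t\ge1$ for all $t$ and that $\pi(T)\le1/2$. Then $\Psi(c)\le K\pi(T)$.*

**PROOF.** Set $\varepsilon=\gamma/128$. We will choose a large constant $C\ge4$, and after it a small constant $a>0$. The constants $K$ and $c$ below do not depend on these two.

*Step 1: The critical radius.* For $t\in T$, let $r_t$ be the smallest number at least 1 such that

$$r\ge r_t\ \Rightarrow\ \pi(U(t,r))\le q_te^{\varepsilon r^2}.\tag{4.1}$$

It exists because $\pi(U(t,r))$ is bounded and nondecreasing in $r$. By Proposition 3.3,

$$r\ge r_t\ \Rightarrow\ H(U(t,r))\le Kr^2.\tag{4.2}$$

Set $U_t=U(t,r_t)$. Then

$$\pi(U_t)\ge cq_te^{\varepsilon r_t^2}.\tag{4.3}$$

For $r_t=1$ this follows from (3.1). For $r_t>1$ it holds because the inequality in (4.1) fails at radii increasing to $r_t$.

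*Step 2: Selection.* Give the point $t$ the priority

$$w_t=q_te^{\varepsilon r_t^2/2}.$$

It is important that the exponent here is half of that in (4.3). Select a point $s$ of highest priority, and remove the set $V_s$ of all $t$ with

$$d(s,t)\le C\max(r_s,r_t).$$

Repeat on the remaining points until none is left. Let $S$ be the set of selected points. The sets $V_s$, $s\in S$, partition $T$, and $w_t\le w_s$ for $t\in V_s$. Distinct points $s,t\in S$ satisfy

$$d(s,t)>C\max(r_s,r_t)\ge C.\tag{4.4}$$

*Step 3: The cost of $V_s$.* Fix $s\in S$ and set $R_j=2^jr_s$. Cut $V_s$ into the pieces

$$A_{jk}=\{t\in V_s\cap T_k;\ R_j\le\max(r_s,r_t)<2R_j\},\qquad j\ge0,\ k\ge1.$$

If $t\in A_{jk}$, then $A_{jk}\subset U(t,4CR_j)$ and $4CR_j\ge r_t$. By (4.2), $H(A_{jk})\le KC^2R_j^2$. We also have

$$q_t\le q_s\exp(\varepsilon r_s^2-\varepsilon R_j^2/2).$$

For $j=0$ this reads $q_t\le w_s$. For $j\ge1$ it follows from $w_t\le w_s$ and $r_t\ge R_j$.

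The value of $q_t$ decreases geometrically with $k$. So, for fixed $j$, the sum of $p(A_{jk})$ over the nonempty pieces is at most $Kq_s\exp(\varepsilon r_s^2-\varepsilon R_j^2/2)$. Choose $a$ so that $aKC^2\le\varepsilon/4$. Then

$$\sum_{j,k}p(A_{jk})e^{aH(A_{jk})}\le Kq_se^{\varepsilon r_s^2}\sum_{j\ge0}e^{-\varepsilon4^j/4}\le K\pi(U_s),$$

by (4.3). Summing over $s$ gives

$$\Psi(a)\le K\sum_{s\in S}\pi(U_s).\tag{4.5}$$

It remains to prove that the events $\Omega_{U_s}$ are nearly disjoint.

*Step 4: Counting.* We add local entropies over dyadic scales, in the manner of Le Cam [6]. Fix $m$ such that $S\cap T_m$ is not empty, and set

$$\kappa(R)=\max_{t\in S\cap T_m}\operatorname{card}\big(S\cap U(t,R)\big).$$

We claim that $\kappa(R)\le e^{2\varepsilon R^2}$. For $R\le C$ we have $\kappa(R)=1$ by (4.4). So it suffices to prove that

$$R\ge C/2\ \Rightarrow\ \kappa(2R)\le e^{6\varepsilon R^2}\kappa(R).\tag{4.6}$$

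Consider $t\in S\cap T_m$ such that $S\cap U(t,2R)$ has at least two points. Then $2R\ge r_t$ by (4.4), so $\pi(U(t,2R))\le q_te^{4\varepsilon R^2}$.

Take a maximal subset $F$ of $S\cap U(t,2R)$ with mutual distances greater than $R$, and let $N$ be its cardinality. The second moment inequality, (3.1) and Lemma 3.2 for singletons give

$$\pi(F)\ge\frac{\big(\sum_{s\in F}p_s\big)^2}{\sum_{s,s'\in F}P(\Omega_s\cap\Omega_{s'})}\ge cq_t\min(N,e^{\gamma R^2}).$$

If $C$ is large, it follows that

$$\min(N,e^{\gamma R^2})\le Ke^{4\varepsilon R^2}\le e^{6\varepsilon R^2}.$$

Since $6\varepsilon<\gamma$, we get $N\le e^{6\varepsilon R^2}$. The balls $U(s,R)$, $s\in F$, cover $S\cap U(t,2R)$, and (4.6) follows.

By the triangle inequality, for all $s\in T$, all $m$ and all $R>0$,

$$\operatorname{card}\{t\in S\cap T_m;\ d(s,t)\le R\}\le e^{8\varepsilon R^2}.\tag{4.7}$$

*Step 5: Intersections.* Consider distinct points $s\in S\cap T_k$ and $t\in S\cap T_m$, with $m\ge k$. By (4.2) and (4.4),

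$$H(U_s)+H(U_t)\le Kd(s,t)^2/C^2.$$

For large $C$, Lemma 3.2 therefore gives

$$P(\Omega_{U_s}\cap\Omega_{U_t})\le Kq_s\,e^{-(m-k)/2}\,e^{-\gamma d(s,t)^2/2}.$$

Fix $s$. Group the points $t$ according to $m$ and to the integer $j\ge0$ with $2^jC<d(s,t)\le2^{j+1}C$. By (4.7), and since $32\varepsilon=\gamma/4$, the sum over $t$ is at most

$$Kq_s\sum_{j\ge0}\exp(-\gamma4^jC^2/4).$$

For large $C$ this is at most $\pi(U_s)/2$, by (4.3). As $s$ varies, every unordered pair is counted at least once. Bonferroni's inequality then gives

$$\pi(T)\ge\frac12\sum_{s\in S}\pi(U_s).$$

With (4.5), this proves the theorem. □

**PROOF OF THEOREMS 1.1 AND 1.4.** For a finite class, the upper bound of Theorem 1.4 follows from (3.1) and the lower bound from Theorem 4.1. The lower bound is trivial when $\pi(T)>1/2$.

Consider now a Gaussian process. If $u_t\le2\sigma_t$ for some $t$, then $\tau$ and $\Psi$ are both at least $\Phi(2)$, and (1.2) holds. We exclude this case.

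For finite $T$, write $Y_t=\langle a_t,g\rangle$ with $g$ standard normal in $\mathbb R^k$. Then $|a_t|>2$ and $\{X_t\ge u_t\}=\{Y_t\ge|a_t|^2\}$. Replace $g$ by $n^{-1/2}\sum_{i\le n}\xi_i$, with $\xi_i$ uniform on $\{-1,1\}^k$. For large $n$ the resulting sums satisfy our hypotheses with $\theta=1$, since

$$E_tY_t\to|a_t|^2,\qquad x_t\to|a_t|^2/2.$$

By the central limit theorem and uniform integrability, $p_t$, $\pi(T)$ and each $H(A)$ converge to their Gaussian values. There are finitely many partitions, so (1.2) holds for finite $T$.

Finally, in either theorem, let finite sets $F_m$ increase to $T$. The upper bound passes to the limit. For the lower bound we may assume that $\delta=K\tau<1$, where $\tau$ is the probability being estimated. Then each $F_m$ has a partition for which the costs $p(A)e^{H(A)/K}$ add up to at most $\delta$.

Number its pieces in decreasing order of cost. The piece containing $t$ has a number at most $\delta/p_t$. Along a subsequence, this number is eventually constant for every $t$, which defines a partition of $T$. Each finite subset of its $j$th piece is eventually contained in the $j$th piece of $F_m$. By monotone convergence and Fatou's lemma, its total cost is at most $\delta$. □

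## 5. Majorizing measures and a partitioning lemma

We use the majorizing measure theorem [13] in the following form. For a bounded centered Gaussian process $(Z_t)_{t\in A}$, there is a probability $\mu_A$ on $A$ such that, for the balls of the distance $\|Z_s-Z_t\|_2$,

$$\sup_{t\in A}\int_0^\infty\sqrt{\log\frac1{\mu_A(B(t,\varepsilon))}}\,d\varepsilon\le KE\sup_{t\in A}Z_t.\tag{5.1}$$

In the other direction we need a version for measures of Lemma 2.5 of [15]. The mass of the measure counts the pieces.

**LEMMA 5.1.** *Consider a pseudometric space with distance $\rho$, a finite measure $\nu$ on it, a finite subset $A$, and $J>0$ such that*

$$\forall t\in A,\qquad\int_0^\infty\sqrt{\log^+\frac1{\nu(B(t,\varepsilon))}}\,d\varepsilon\le J.$$

*Set $A^+=\bigcup_{t\in A}B(t,6J)$. Then $A$ can be cut into at most $4\nu(A^+)$ pieces, on each of which $E\max Z_t\le KJ$ for every centered Gaussian process with $\|Z_s-Z_t\|_2\le\rho(s,t)$.*

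**PROOF.** Identify points at distance zero, and set $\varepsilon_j=6J4^{-j}$. Take $l$ so large that distinct points of $A$ are more than $2\varepsilon_l$ apart, and let $A_l=A$.

Given $A_{j+1}$, list its points in decreasing order of $\nu(B(z,\varepsilon_j))$. Put a point in $A_j$ if it is more than $2\varepsilon_j$ away from those already put there. Each point of $A_{j+1}$ then has a parent in $A_j$, within distance $2\varepsilon_j$, whose ball of radius $\varepsilon_j$ has at least the same measure.

This defines a forest with nodes $(j,z)$, $z\in A_j$, $0\le j\le l$. Let $t_j\in A_j$ be the ancestor of $t\in A$. For $j<l$ we have $\rho(t,t_{j+1})\le2\varepsilon_j/3$. Hence, for all $j\le l$,

$$\nu(B(t_j,\varepsilon_j))\ge\nu(B(t,\varepsilon_j/3)).\tag{5.2}$$

Give the node $(j,z)$ the weight $w=2^{-j}\min(1,\nu(B(z,\varepsilon_j)))$. For fixed $j$ these balls are disjoint, so the total weight is at most $2\nu(A^+)$. The hypothesis implies $\nu(B(t,2J))\ge e^{-1/4}$ for $t\in A$, so there are at most $2\nu(A^+)$ roots.

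Order $A$ so that the leaves below each node form an interval, and charge the weight of each node to its first leaf. No leaf receives more than 2. Cut the interval of each root into consecutive pieces, ending a piece as soon as its charge reaches 1. There are at most $4\nu(A^+)$ pieces, each of charge at most 3.

The nodes having a leaf in a given piece have total weight at most 5, since those not charged to the piece are ancestors of its first point. So, for $y>0$, with probability at least $1-5e^{-y^2}$, the increment of $Z$ from the parent to each such node with $j\ge1$ is at most $12\varepsilon_j(\sqrt{\log(1/w)}+y)$. By (5.2), every $t$ in the piece then satisfies

$$Z_t-Z_{t_0}\le K\sum_{j\ge1}\varepsilon_j\Big(\sqrt j+y+\sqrt{\log^+\big(1/\nu(B(t,\varepsilon_j/3))\big)}\Big)\le KJ(1+y).$$

The root $t_0$ is common to the piece. Integration in $y$ finishes the proof. □

**PROOF OF THEOREM 1.2.** Set $W_k=\{t;\ e^{-k-1}<p_t\le e^{-k}\}$.

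*Lower bound.* Fix $a\le1$. Refining a partition by the sets $W_k$ multiplies its cost by at most 3. Consider such a refined partition, of finite cost $\delta=\sum p(A)e^{aH(A)}$.

On each piece apply (5.1) to $Z_t=Y_t+g\log p_t$, where $g$ is an independent standard normal variable. Its distance is equivalent to $\rho$, and its expected supremum is at most $H(A)+1$. Set

$$N_A=\frac\delta{p(A)e^{aH(A)}},\qquad\mu=\sum_A\frac{\mu_A}{N_A}.$$

Then $\mu$ is a probability, and $N_A\mu\ge\mu_A$. Taking $N=N_A$ for $t\in A$ shows that $\mathcal M(a/K)\le e\delta$. Thus $\mathcal M(a/K)\le3e\Psi(a)$, and Theorem 1.1 applies.

*Upper bound.* Suppose that $\mathcal M(a)<\delta$. There are a probability $\mu$ and numbers $N_t$ with $N_tp_te^{aJ_t}\le\delta$, where $J_t$ is the integral in the definition of $\mathcal M$.

Take a finite set $F\subset T$, and for $i\ge1$ let

$$F_{ik}=\{t\in F\cap W_k;\ i-1\le J_t<i\}.$$

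On this set, $N_t\le N_{ik}:=\delta e^{k+1-a(i-1)}$. So Lemma 5.1 applies to $F_{ik}$, with $\nu=N_{ik}\mu$ and $J=i$. For fixed $i$, the definition of $\rho$ shows that a point belongs to at most $12i+2$ of the sets $F_{ik}^+$. Theorem 1.1 gives

$$P(\exists t\in F,\ X_t\ge u_t)\le K\sum_{i,k}N_{ik}\,\mu(F_{ik}^+)\,e^{-k+Ki}\le K\delta\sum_{i\ge1}i\,e^{Ki-a(i-1)}.$$

This is at most $K\delta$ when $a$ is a large universal constant. Let $F$ increase to $T$. □

**PROOF OF COROLLARY 1.3.** For the upper bound, apply Lemma 5.1 to finite subsets of $[0,1]$. Use the distance $u\|X_s-X_t\|_2$, and take for $\nu$ the Lebesgue measure on $[0,2]$ multiplied by $N$. We obtain at most $8N$ pieces, each with $H\le KuJ(N)$. Now use Theorem 1.1 at levels increasing to $u$.

For the lower bound, consider a partition of $\mathbb Q\cap[0,1]$ with $\Sigma=\sum e^{aH(A)}<\infty$. It has finitely many pieces. Their closures cover $[0,1]$ and have the same values of $H$. So one closure $A$ has Lebesgue measure $\alpha\ge e^{aH(A)}/\Sigma$.

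Take $\mu_A$ as in (5.1) for the process $X$. By Fubini's theorem,

$$\int_A\mu_A(B(t,\varepsilon))\,dt\le2m(\varepsilon).$$

For each $\varepsilon$, we thus have $\mu_A(B(t,\varepsilon))\le4m(\varepsilon)/\alpha$ on at least half of $A$. Averaging (5.1) over $t\in A$ gives $uJ(4/\alpha)\le KH(A)$. Hence

$$\Sigma\ge\alpha^{-1}e^{aH(A)}\ge D(au/K)/4,$$

and Theorem 1.1 applies. □

## 6. Classes of functions

We prove Corollary 1.5. Here $L$ denotes constants depending on $V,v$ only. In both cases the covering numbers in $L^2(P)$ are at most $L\varepsilon^{-v}$ for $\varepsilon\le1$. In case (i) this is seen by approximating $P$, on a finite separated set of functions, by empirical measures.

*Step 1: Discretization.* Choose a subset $\mathcal N$ of $\mathcal F$ with at most $Ln^v$ elements, and a map $f\mapsto\bar f\in\mathcal N$ with $\|f-\bar f\|_2\le1/n$. In case (ii), take $f$ and $\bar f$ in the same bracket of size $1/n$. We claim that

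$$Z=\sup_f\sum_{i\le n}|f-\bar f|(\xi_i)\quad\text{satisfies}\quad EZ\le L\log2n.$$

In case (ii), the width $g$ of each bracket may be taken with values in $[0,1]$. Then $E\exp\sum g(\xi_i)\le e^{e-1}$, and we sum over the brackets.

In case (i), symmetrize, and cover the functions $|f-\bar f|$ by $Ln^{2v}$ balls of radius $1/n$ for the empirical $L^2$ distance. The subgaussian bound for a finite maximum gives $EZ\le L+L\sqrt{EZ\log2n}$, which proves the claim.

Note that $|S_f-S_{\bar f}|\le Z+1$.

*Step 2: Partition.* Set $r=1+\lambda\sqrt n$ and $\rho(f,g)=r\|f-g\|_2$. For each $j\ge0$, put mass $2^{-j(v+1)}$ at every point of a minimal $2^{-j}$-net for $\rho$. The resulting measure has mass at most $Lr^v$, and satisfies the hypothesis of Lemma 5.1 with $J=L$.

Thus $\mathcal N$ splits into at most $Lr^v$ pieces $A$ whose Gaussian expected suprema are at most $L$. By the majorizing measure theorem, $\gamma_2(A,\rho)\le L$. Chaining with Bernstein's inequality ([17], Theorem 1.2.7) gives

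$$E\max_{f\in A}\lambda S_f\le K\gamma_2(A,\rho)+K\lambda\gamma_1(A,\|\cdot\|_\infty),$$

where $\gamma_1$ and $\gamma_2$ are the generic chaining functionals. Here $\gamma_1(A,\|\cdot\|_\infty)\le K\log(2\operatorname{card}A)$.

With Step 1, we have cut $\mathcal F$ into at most $Lr^v$ pieces on which $Y_f=\lambda S_f$ satisfies $H\le L(1+\lambda\log n)$.

*Step 3: Proof of (1.4).* If $S_f\ge u$, then $\ell_f\ge x:=\lambda u-n\Lambda(\lambda)$. For $\lambda\le4$, $\Lambda_f(\lambda)$ is of order $\lambda^2\sigma_f^2$. So there is a universal $c_0>0$ such that, when $\sigma_f\le c_0\sigma$, we even have $\ell_f\ge x+cn\lambda^2\sigma^2$.

Split each piece according to whether $\sigma_f\le c_0\sigma$, and apply Theorem 3.1, with $\theta=4$, to the finite subsets of both parts. Each part contributes at most $K(1+\sigma\lambda\sqrt n)^{-1}e^{-x+KH}$. Summing, and letting the level increase to $u$, proves (1.4).

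*Step 4: Proof of (1.5).* We may assume $M\le\sqrt n$. Take $u=M\sqrt n$ and $\lambda=4M/\sqrt n$.

If $\sigma$ is below a suitable universal constant, then $\Lambda(\lambda)\le\lambda^2/16$. The exponent in (1.4) is then at most $-3M^2+LM$, which suffices.

Otherwise the factor in front of the exponential is at most $LM^{v-1}$. By convexity, $\Lambda_f$ is bounded by the corresponding function for a Bernoulli variable of the same mean. The second derivative of that function at $s$ has the form $\frac14-\frac14\tanh^2((s-s_0)/2)$. Integrating twice gives $\Lambda(\lambda)\le\lambda^2/8-c\lambda^4$ for $\lambda\le4$. The exponent in (1.4) is therefore at most

$$-2M^2-cn\lambda^4+L\lambda\log n\le-2M^2+L.$$

The same bound holds for the class $\{1-f;\ f\in\mathcal F\}$, and (1.5) follows. □

## REFERENCES

[1] AUGERI, F. (2019). A transportation approach to the mean-field approximation. arXiv:1903.08021.

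[2] BAHADUR, R. R. and RANGA RAO, R. (1960). On deviations of the sample mean. *Ann. Math. Statist.* **31** 1015–1027. (The tilting argument of Lemma 2.2.)

[3] CESA-BIANCHI, N. and LUGOSI, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* **43** 247–264.

[4] DOSPOLOVA, M., GERMANSKOV, M. and ZAPOROZHETS, D. (2026). Regularity of Gaussian processes, metric entropy and the Wills functional. arXiv:2611.21460.

[5] KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[6] LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

[7] MARCHINA, A. (2019). About the rate function in concentration inequalities for suprema of bounded empirical processes. *Stochastic Process. Appl.* **129** 3967–3980.

[8] MCMULLEN, P. (1991). Inequalities between intrinsic volumes. *Monatsh. Math.* **111** 47–53.

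[9] MOURTADA, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[10] PICKANDS, J., III (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* **145** 51–73.

[11] PITERBARG, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* Amer. Math. Soc., Providence, RI.

[12] SAMORODNITSKY, G. (1991). Probability tails of Gaussian extrema. *Stochastic Process. Appl.* **38** 55–84.

[13] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[14] TALAGRAND, M. (1988). Small tails for the supremum of a Gaussian process. *Ann. Inst. H. Poincaré* **24** 307–315.

[15] TALAGRAND, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22** 28–76.

[16] TALAGRAND, M. (1995). The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré* **31** 689–702.

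[17] TALAGRAND, M. (2005). *The Generic Chaining.* Springer, Berlin.

[18] VITALE, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* **24** 2172–2178.

[19] WEBER, M. (1989). The supremum of Gaussian processes with a constant variance. *Probab. Theory Related Fields* **81** 585–591.

*Correction.* In the proof of Lemma 2.2, the change of measure formula should read $e^{-I}E_Q(e^{-aZ}1_{\{Z\ge0\}})$. Since $a\le3/2$, the argument and all statements are unchanged.
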